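# Exact Rates and a Phase Transition in Nonlinear Two-Time-Scale Stochastic Approximation with State-Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-time-scale stochastic approximation when the noise variance vanishes like the power $2\delta$ of the distance to the solution, with $0<\delta<1$. Upper bounds are known for this model. For nondegenerate noise with all moments, we determine the exact order of the mean-square error on each instance, for both comparable and separated step sizes. The order has a phase transition at $\delta=D/2$, where $D$ is an effective dimension of the noise. Above this threshold, with comparable steps, the exponent of the typical error doubles and the mean-square error is carried by rare excursions. For Gaussian noise the rescaled iterate then has a limit law that does not depend on the equations being solved. At the threshold, the convergence exponent is itself random and asymptotically uniform. With separated steps, collapse of the fast variable also changes the exponent of the slow variable.

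## 1 Introduction

Stochastic approximation (SA) solves equations from noisy evaluations (Robbins and Monro 1951). Its two-time-scale form (Borkar 1997) seeks the common root $(x^*,y^*)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ of two maps $f,g$ through
$$
x_{k+1}=x_k-\alpha_k[f(x_k,y_k)+\xi_k],\qquad y_{k+1}=y_k-\beta_k[g(x_k,y_k)+\psi_k].\tag{1}
$$
Write $z_k=(x_k-x^*,y_k-y^*)$. Chen, Xu and Zhang (2025) considered noise with variance of order at most $|z_k|^{2\delta}$, as a bridge between stochastic and deterministic iterations. They proved polynomial upper bounds for $\delta<1$ and exponential convergence for $\delta=1$. We ask how fast (1) actually converges along this bridge.

Two scales enter the answer. Drift balances accumulated noise at
$$R_k=\alpha_k^{1/(2-2\delta)}.$$
A single noisy step is as large as the error itself at the much smaller scale $R_k^2$. A diffusion approximation sees only $R_k$. We show that the iterate can live at either scale, and we identify the quantity that decides which.

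### 1.1 Motivating Applications

**SGD with Polyak–Ruppert averaging.** Here $f$ is a gradient, $g(x,y)=y-x$ and $\psi_k=0$ (Polyak and Juditsky 1992). If the gradient noise vanishes at the solution, the classical limiting covariance is zero. The classical theory then does not identify the rate.

**Stochastic bilevel optimization.** Here $f$ is the inner gradient and $g$ is a surrogate for the outer gradient (Shen and Chen 2022). Each iterate changes the noise seen by the other, so their rates must be found together.

### 1.2 Related Works

For non-vanishing noise, limit laws go back to Konda and Tsitsiklis (2004) and Mokkadem and Pelletier (2006), whose decoupling of the two variables we use. In the nonlinear case, the $O(k^{-2/3})$ bound of Doan (2022) was improved to $O(k^{-1})$ by Shen and Chen (2022) under smoothness and by Chandak (2025) without it. Han, Li and Zhang (2024) and Sarkar and Aggarwal (2026) study when the two rates decouple. The transition in the latter paper concerns the regularity of the drift.

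The closest work is Chen, Xu and Zhang (2025). When their four noise exponents all equal $\delta$, they bound a Lyapunov function by $O(k^{-(2-\delta)/(3-3\delta)})$. They assume only upper bounds on variances and give no lower bounds.

In dimension one our threshold is $1/2$. This is the uniqueness threshold for $dX=|X|^\delta dB$ (Girsanov 1962; Yamada and Watanabe 1971). Euler schemes near a degenerate point are studied by Lemaire (2006) and Tanaka (2026). Tanaka uses the scalar version of the chain (7) below to determine which solution the scheme selects. Wojtowytsch (2021) finds a dimension-dependent collapse of invariant measures in a continuous-time model corresponding to $\delta=1$.

Our test functions follow the method of Lamperti (1960), and our excursion estimate follows Aspandiiarov, Iasnogorodski and Menshikov (1996). The effective dimension extends the variance ratio of Georgiou et al. (2015) and is analogous to the scaling exponent of Armstrong, Sirakov and Smart (2011). A uniform limit on the logarithmic scale also occurs for critical branching with immigration at zero (Foster 1971).

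### 1.3 Contribution

Theorem 1 treats comparable steps, Lipschitz maps and anisotropic noise. It gives matching upper and lower bounds in three phases, and limit laws at and above the threshold. Theorem 2 gives the exact orders of both errors for separated steps. It shows that the bound of Chen, Xu and Zhang is polynomially loose, for their own step sizes, on every instance that Theorem 2 covers.

The basic upper bound $O(R_k^2)$ is elementary. The substance lies in the instance-wise lower bounds and in the critical and collapsed phases, which to our knowledge are new for SA.

### 1.4 Outline

Section 2 gives assumptions and lemmas. Sections 3 and 4 state the theorems, Section 5 gives examples, and Section 6 concludes. All proofs are in Appendix A.

## 2 Problem Setup

Let $d=d_1+d_2$, let $|\cdot|$ be the Euclidean norm, and let $\mathbb E_k$ denote expectation given the history before $\zeta_k=(\xi_k,\psi_k)$ is drawn. The relations $\lesssim$ and $\asymp$ hide deterministic constants independent of $k$. Conclusions hold for all large $k$.

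### 2.1 Assumptions

The first three assumptions are those of Doan (2022) and Chen, Xu and Zhang (2025).

**Assumption 1.** For each $y$, the equation $f(x,y)=0$ has a unique solution $\lambda(y)$, and $\lambda$ is Lipschitz.

**Assumption 2.** The map $f$ is Lipschitz, and $\langle x-x',f(x,y)-f(x',y)\rangle\ge\mu_f|x-x'|^2$ with $\mu_f>0$.

**Assumption 3.** The map $g$ is Lipschitz, and $\langle y-y^*,g(\lambda(y),y)\rangle\ge\mu_g|y-y^*|^2$ with $\mu_g>0$.

The residuals $\hat x_k=x_k-\lambda(y_k)$ and $\hat y_k=y_k-y^*$ satisfy $|z_k|\asymp|\hat x_k|+|\hat y_k|$. An exact rate requires a two-sided description of the noise.

**Assumption 4.** The point $z_0\ne0$ is deterministic. For some $\delta\in(0,1)$ and $\varepsilon>0$, the following hold for every $k$.

(a) $\mathbb E_k\zeta_k=0$, and $\mathbb E_k|\zeta_k|^q\le C_q|z_k|^{q\delta}$ for every $q\ge2$.

(b) $\mathbb E_k\zeta_k\zeta_k^\top=s_k\,[\Sigma(z_k/|z_k|)+O(|z_k|^\varepsilon\wedge1)]$. Here $s_k\asymp|z_k|^{2\delta}$ is a scalar determined by the history, and $\Sigma$ is $\varepsilon$-Hölder on the unit sphere.

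(c) $\sup_v\mathbb E_k|\xi_k-v|^{-\varepsilon}\lesssim|z_k|^{-\varepsilon\delta}$.

Decreasing $\varepsilon$ preserves these conditions, so we take $\varepsilon<\min(1,2-2\delta)$.

The steps are $\alpha_k=\bar\alpha(k+k_0)^{-a}$ and $\beta_k=\bar\beta(k+k_0)^{-b}$, with $k_0\ge1$. We consider two regimes.

- **Comparable steps:** $0<a=b\le1$ and $\bar\beta/\bar\alpha$ is sufficiently small. If $a=1$, then $\bar\alpha$ is sufficiently large, given this ratio. We allow $d_2=0$, which is ordinary SA.
- **Separated steps:** $1/2<a<b=1$, $d_2\ge1$, and $\bar\beta$ is sufficiently large.

The next assumption is used only for separated steps. Put $G=\partial_xg\,(\partial_xf)^{-1}$, evaluated at the root.

**Assumption 5.** The maps $f,g$ have Lipschitz derivatives, and $\mathbb E_k\zeta_k\zeta_k^\top=s_k\Sigma$ for a constant matrix $\Sigma$. Its fast block $\Sigma_{11}$ is positive definite, and $(-G,I)\Sigma(-G,I)^\top\neq0$. If $d_1=1$, then $\Sigma$ is positive definite.

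### 2.2 Connection Between Assumptions and Application

Consider Gaussian noise with covariance $(|\hat x_k|^{2\delta}+|\hat y_k|^{2\delta})\Sigma$, where $\Sigma_{11}$ is positive definite. It attains the variance bound of Chen, Xu and Zhang and satisfies Assumption 4. Condition (c) prevents the iterate from landing exactly on the root. Assumption 5 permits $\psi_k=0$ when $d_1\ge2$, as in averaging.

### 2.3 Lemmas

Set
$$\kappa=2-2\delta,\qquad R_k=\alpha_k^{1/\kappa},\qquad\rho_k=R_k^2,\qquad e_k=\beta_k/\alpha_k.$$
Define
$$A_k=\operatorname{diag}(I,e_kI)\,\Sigma\,\operatorname{diag}(I,e_kI),\qquad \mathcal LF(z)=\operatorname{tr}\big(A_k(z/|z|)\nabla^2F(z)\big).$$
For comparable steps, $A_k=A$ does not depend on $k$.

**Lemma 1 (effective dimension).** Let $A$ be positive definite and $\varepsilon$-Hölder on the sphere. There is a unique number $D$ for which some positive function $r\in C^{2,\varepsilon}_{\rm loc}(\mathbb R^d\setminus\{0\})$, homogeneous of degree one, satisfies
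$$\mathcal Lr^p=p(p+D-2)\,r^{p-2}\,\nabla r^\top A\nabla r\qquad\text{for all }p.\tag{2}$$
The number $D$ lies between the minimum and maximum of $\operatorname{tr}A(\omega)/\omega^\top A(\omega)\omega$ over unit vectors $\omega$. In particular $D\ge1$. If $A$ is constant, then $D=d$.

*Proof.* See Appendix A.1.

For the rest of this section, assume the hypotheses of Theorem 1 or Theorem 2. For comparable steps, $D$ is given by Lemma 1. For separated steps, put $D=d_1$. In both cases let
$$\nu=2\delta-D,\qquad\theta=2-D=\kappa+\nu.$$
Fix $0<\iota\le\varepsilon(1-\delta)$, with $\iota\le\nu$ if $\nu>0$.

Given $\eta>0$, write $N=|z|+\eta$. A function $F$ has *type $(p,\eta)$* if $|\nabla^jF|\lesssim N^{p-j}$ for $j=0,1,2$, and the $\varepsilon$-Hölder seminorm of $\nabla^2F$ on the ball of radius $N/2$ about $z$ is $O(N^{p-2-\varepsilon})$.

**Lemma 2 (one step).** Let $F$ have type $(p,\eta)$, with $0<p\le2$ and $\eta\ge\rho_k$. Put $H_k=(f,e_kg)(x_k,y_k)$. Uniformly in $z_k$ and $\eta$,
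$$
\mathbb E_kF(z_{k+1})-F(z_k)=-\alpha_k\nabla F\cdot H_k+\tfrac12\alpha_k^2s_k\Big[\mathcal LF+O\big(N^{p-2}(\rho_k/N)^\iota\big)\Big]+o(\alpha_kN^p).\tag{3}
$$

*Proof.* See Appendix A.2.

Let $J_n$ be uniform on $\{n-\lfloor1/\alpha_n\rfloor,\dots,n-1\}$ and independent of the iterates. Our step conditions place this set in $[n/2,n]$.

**Lemma 3 (spreading).** We have $\mathbb P(|z_k|\le t\rho_k)\lesssim t^\varepsilon$ for $t>0$. For each $p\in[\max(\kappa,\theta),2]$ there is $K$ such that, uniformly in $\eta\ge K\rho_n$,
$$
\mathbb E(|z_n|+\eta)^p\gtrsim\alpha_n\,\mathbb E\Big[|z_{J_n}|^{2\delta}N^{p-2}(\eta/N)^{\iota\mathbf 1\{p=\theta\}}\Big],\qquad N=|z_{J_n}|+\eta.\tag{4}
$$

*Proof.* See Appendix A.3.

The last lemma turns sharp upper bounds into lower bounds.

**Lemma 4 (matching).** Let $\chi_k=1$ if $\nu<0$, and $\chi_k=1/\log k$ if $\nu=0$. If $\nu>0$, let $\chi_k\asymp(\eta_k/R_k)^\nu$, where $\eta_k$ has the order of a power of $k$ and, for some $c>0$,
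$$K\rho_k\le\eta_k=o(R_k),\qquad\mathbb P(|z_k|\ge c\eta_k)\ge c.$$
Suppose $\mathbb E|z_k|^2\lesssim R_k^2\chi_k$. If $\nu\ge0$, suppose also that $\mathbb E|z_k|^\theta\lesssim R_k^\theta\chi_k$. Then $\mathbb E|z_k|^p\asymp R_k^p\chi_k$ for $p=2\delta$ and $p=2$.

*Proof.* See Appendix A.4.

## 3 Convergence Under Comparable Step Sizes

**Theorem 1.** Suppose that Assumptions 1–4 hold, $\Sigma$ is positive definite on the sphere, and the steps are comparable. Then
$$
\mathbb E|z_k|^2\asymp
\begin{cases}
R_k^2,&2\delta<D,\\
R_k^2/\log k,&2\delta=D,\\
R_k^{\,2+2\delta-D},&2\delta>D.
\end{cases}\tag{5}
$$
Moreover:

**(i) Diffusive phase.** If $2\delta<D$, then $\mathbb P(|z_k|\ge cR_k)\ge c$ for some $c>0$.

**(ii) Critical phase.** If $2\delta=D$ and $s_k=|z_k|^{2\delta}$, then $\log|z_{J_n}|/\log R_n$ converges in law to the uniform distribution on $[1,2]$.

**(iii) Collapsed phase.** If $2\delta>D$, then uniformly in $t\ge1$,
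$$\mathbb P(|z_k|>tR_k^2)\lesssim t^{-(2\delta-D)},\qquad\mathbb P(|z_k|<R_k^2/t)\lesssim t^{-\varepsilon}.\tag{6}$$
Suppose also that $s_k=|z_k|^{2\delta}$ and $\zeta_k$ is conditionally Gaussian. Then $z_k/R_k^2$ converges in law to the unique invariant probability on $\mathbb R^d\setminus\{0\}$ of the chain
$$Z'=Z-|Z|^\delta A(Z/|Z|)^{1/2}\gamma,\qquad\gamma\sim\mathcal N(0,I).\tag{7}$$

*Proof.* See Appendix A.5.

Neither $f$ nor $g$ appears in (7). In the collapsed phase the noise holds the iterate near the root, and the drift only ends its rare long excursions.

The following picture motivates the proof. Between the scales $R_k^2$ and $R_k$ the drift is negligible, and a dyadic shell of radius $\eta$ carries mass proportional to $\eta^{D-2\delta}$. The mass therefore lies at the outer scale, spreads evenly over all scales, or lies at the inner scale.

For example, take scalar SA with $\delta=0.8$ and steps of order $1/k$. Balancing drift against variance suggests a squared error of $k^{-5}$. The true mean-square error has order $k^{-6.5}$, and the typical squared error has order $k^{-10}$.

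## 4 Convergence Under Separated Step Sizes

When $e_k\to0$, only the fast dimension enters the threshold. The fast variable now collapses only as far as the slow error, which keeps the noise alive. That error in turn depends on how much noise remains.

**Theorem 2.** Suppose that Assumptions 1–5 hold and the steps are separated. Then
$$
\mathbb E|\hat x_k|^2\asymp\alpha_k^{1/(1-\delta)}\chi_k,\qquad\mathbb E|\hat y_k|^2\asymp\beta_k\,\alpha_k^{\delta/(1-\delta)}\chi_k,
$$
where
$$
\chi_k=\begin{cases}
1,&2\delta<d_1,\\
1/\log k,&d_1=1,\ \delta=1/2,\\
(\beta_k/\alpha_k)^{(2\delta-1)/(3-2\delta)},&d_1=1,\ \delta>1/2.
\end{cases}
$$

*Proof.* See Appendix A.6.

**Corollary 1.** In the setting of Theorem 2, take the exponents $a=2/3$, $b=1$ of Chen, Xu and Zhang, and their Lyapunov function $V_k=c\,e_k|\hat x_k|^2+|\hat y_k|^2$ with $c>0$. Then $\mathbb EV_k\asymp k^{-t}$, where
$$
t=\frac{3-\delta}{3(1-\delta)}+\mathbf 1\{d_1=1\}\frac{(2\delta-1)_+}{3(3-2\delta)}.
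$$
There is an additional factor $1/\log k$ when $d_1=1$ and $\delta=1/2$.

*Proof.* Substitute $\alpha_k\asymp k^{-2/3}$ and $\beta_k\asymp k^{-1}$ in Theorem 2. ∎

## 5 Examples

The values in this section follow from the theorems. They are not simulation results.

**Averaging and bilevel optimization.** Chen, Xu and Zhang test a five-dimensional averaging problem and a bilevel problem with $d_1=d_2=1$. In both, $f$ and $g$ have Lipschitz derivatives. Take the Gaussian noise of Section 2.2, with $\Sigma$ proportional to $\operatorname{diag}(I,0)$ and to $I$, respectively. The decay exponents of $\mathbb EV_k$ are as follows.

| $\delta$ | 0.2 | 0.4 | 0.6 | 0.8 |
|---|---|---|---|---|
| Earlier guarantee | 3/4 | 8/9 | 7/6 | 2 |
| Exact, averaging | 7/6 | 13/9 | 2 | 11/3 |
| Exact, bilevel | 7/6 | 13/9 | 55/27 | 80/21 |

**Residual-dependent gradient noise.** Let $d_2=0$ and $\xi=|\langle u,z\rangle|^\delta\gamma_0u$, with independent $u\sim\mathcal N(0,I)$ and $\gamma_0\sim\mathcal N(0,1)$. Then $A(\omega)$ is proportional to $I+2\delta\omega\omega^\top$, so $D=(d+2\delta)/(1+2\delta)$. Collapse occurs exactly when $d<4\delta^2$.

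**Mostly radial noise.** Let $d_2=0$ and $\xi=|z|^\delta(\gamma_0z/|z|+\tau u)$ with $\tau>0$. Then $D=(1+d\tau^2)/(1+\tau^2)$. For every dimension and every $\delta>1/2$, collapse occurs when $\tau$ is small.

## 6 Conclusion

Besides the onset of exponential convergence at $\delta=1$, state-dependent noise has a second boundary at $\delta=D/2$. It lies in the polynomial range exactly when $D<2$. It cannot be read from the total variance, because $D$ depends on the shape of the covariance. We have not treated unequal noise exponents, direction-dependent covariance with separated steps, or the limit law in the diffusive phase.

## A Proof of Theoretical Results

We often omit the index $k$, and write $\Delta$ for a one-step increment. Note that $\alpha=R^\kappa$ and $\alpha^2=\rho^\kappa$. Every iterate has finite moments of all positive orders. The constant $K$ may be enlarged finitely many times.

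We repeatedly use the following comparison. If $\bar m_k=k^{-p}(\log k)^{-q}$ and nonnegative sequences satisfy $m_{k+1}\le(1-c\alpha_k)m_k+\alpha_ku_k$, then
$$\max_{k\le n}m_k/\bar m_k\lesssim1+\max_{k<n}u_k/\bar m_k.\tag{A.1}$$
The maxima start at a fixed large index. This follows by induction from $\bar m_{k+1}\ge(1-c\alpha_k/2)\bar m_k$, and the same holds with $\beta_k$. For steps of order $1/k$ it requires a large prefactor. In every use, $c$ is independent of that prefactor.

### A.1 Proof of Lemma 1

With $U=\log r$, equation (2) is equivalent to
$$\mathcal LU=(D-2)\nabla U^\top A\nabla U.$$
For $d=1$, every positive homogeneous $r$ of degree one satisfies this with $D=1$.

Let $d\ge2$, and define operators on the sphere by $\mathcal L(|z|^p\phi)=|z|^{p-2}\mathcal L_p\phi$. They are uniformly elliptic, with Hölder coefficients that are polynomial in $p$. By the Krein–Rutman theorem and Schauder theory, $\mathcal L_p$ has an algebraically simple principal eigenvalue $\Lambda(p)$ with a positive eigenfunction $\phi_p\in C^{2,\varepsilon}$. Simplicity makes both smooth in $p$ after normalization. We have $\Lambda(0)=0$ and $\phi_0=1$. Evaluating at a minimum of $\phi_p$ gives
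$$\Lambda(p)\ge\min_\omega\,[p\operatorname{tr}A+p(p-2)\omega^\top A\omega]\to\infty\qquad(|p|\to\infty).$$

If $\Lambda'(0)\ne0$, then $\Lambda$ has a second zero $\theta$. Take $r=|z|\phi_\theta^{1/\theta}$ and $D=2-\theta$. If $\Lambda'(0)=0$, differentiating the eigenvalue equation shows that $U=\log|z|+\partial_p\phi_p|_{p=0}$ satisfies $\mathcal LU=0$. Take $D=2$.

Given two solutions $(U,D)$ and $(U',D')$, the difference $U-U'$ is homogeneous of degree zero. At its maximum, $\nabla U=\nabla U'\ne0$ and $\mathcal LU\le\mathcal LU'$, so $D\le D'$. Symmetry gives uniqueness. The same comparison with $\log|z|$ gives the stated bounds. For constant $A$, take $r=(z^\top A^{-1}z)^{1/2}$. ∎

### A.2 Proof of Lemma 2

The second-order Taylor remainder of $F$ for an increment $v$ is $O(N^{p-2-\varepsilon}|v|^{2+\varepsilon})$. For $|v|\le N/2$ this follows from the Hölder bound. For $|v|>N/2$, bound each term separately.

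Take $v=\Delta z$. Its conditional mean contributes $O(\alpha^2N^p)$ beyond first order. Its centered part contributes to the remainder at most a constant times
$$\alpha^2sN^{p-2}(\alpha N^{\delta-1})^\varepsilon=\alpha^2sN^{p-2}(\rho/N)^{\varepsilon(1-\delta)}.$$
The error in Assumption 4(b) contributes $O(\alpha^2sN^{p-2+\varepsilon})$. If $N\le R$, then $N^\varepsilon\le R^\iota\le(\rho/N)^\iota$. If $N>R$, this contribution is $O(\alpha R^\varepsilon N^p)$, since $\varepsilon<\kappa$. ∎

### A.3 Proof of Lemma 3

Assumption 4(c) gives $\mathbb E_k|z_{k+1}|^{-\varepsilon}\lesssim(\alpha|z_k|^\delta)^{-\varepsilon}$. By Jensen's inequality, $m_k=\mathbb E(\rho_k/|z_k|)^\varepsilon$ satisfies $m_{k+1}\le Cm_k^\delta$. Hence $m_k$ is bounded, which proves the first claim.

For (4), we construct $F\asymp N^p$ of type $(p,\eta)$ with
$$\mathcal LF\gtrsim N^{p-2}(\eta/N)^{\iota\mathbf 1\{p=\theta\}}.\tag{A.2}$$
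For large $K$, the remainder in (3) is then absorbed, and
$$\mathbb E_kF(z_{k+1})\ge(1-C\alpha)F(z_k)+c\alpha^2|z_k|^{2\delta}N^{p-2}(\eta/N)^{\iota\mathbf 1\{p=\theta\}}.$$
Iterating over the last $\lfloor1/\alpha_n\rfloor$ steps gives (4).

*Comparable steps.* By scaling, take $\eta=1$. Let $P=r^p$ if $p>\theta$, and $P=r^\theta-r^{\theta-\iota}$ if $p=\theta$. In the latter case $\iota<\kappa\le\theta$. Since $\nabla r^\top A\nabla r\asymp1$, equation (2) shows that $P$ satisfies (A.2) outside any fixed ball about zero.

Choose $L$ so that $P\ge3$ for $|z|\ge L$, and put $P_0=1+|z|^2/(4L^2)$. Let $\varrho$ be smooth and convex, with $\varrho(t)=|t|/2$ for $|t|\ge1/2$. Define $F=(P+P_0)/2+\varrho(P-P_0)$ for $|z|\le2L$, and $F=P$ elsewhere. Then $F=P_0$ near zero and $F=P$ for $|z|\ge L$. In between, $\mathcal LF\ge\min(\mathcal LP,\mathcal LP_0)\ge c$.

*Separated steps.* If $p>\theta$, take $F=M^p$ with $M^2=(x-x^*)^\top\Sigma_{11}^{-1}(x-x^*)+|\hat y|^2+\eta^2$. Since $A_k\to\operatorname{diag}(\Sigma_{11},0)$, we have $\mathcal LF\ge p(p-\theta-o(1))M^{p-2}$.

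The case $p=\theta$ forces $d_1=p=1$. Let $M=(|z|^2+\eta^2)^{1/2}$. The radial and tangential eigenvalues of $\nabla^2\phi(M)$ are
$$\phi''(M)\frac{|z|^2}{M^2}+\phi'(M)\frac{\eta^2}{M^3}\qquad\text{and}\qquad\frac{\phi'(M)}M.\tag{A.3}$$
Thus $F=2M-\eta^\iota M^{1-\iota}$ has $\nabla^2F\succeq c\eta^\iota M^{-1-\iota}I$, which gives (A.2). ∎

### A.4 Proof of Lemma 4

If $\nu<0$, apply (4) with $p=\kappa$ and $\eta=K\rho_n$. The integrand is $(|z|/N)^{2\delta}$, whose mean is bounded below by the first part of Lemma 3. Hence $\mathbb E|z_n|^\kappa\gtrsim R^\kappa$. The second-moment bound and the Paley–Zygmund inequality give
$$\mathbb P(|z_n|\ge cR_n)\ge c.\tag{A.4}$$
This proves the lemma in that case.

For $\nu\ge0$, we first show $\mathbb E|z_n|^\theta\gtrsim R^\theta\chi$. If $\nu>0$, use (4) with $p=\theta$ and $\eta=\eta_n$. Since $\iota\le\nu$, the integrand is at least $(|z|/N)^{2\delta}\eta^\nu$. The claim follows because $\alpha\eta^\nu\asymp R^\theta\chi$ and $\eta^\theta=o(\alpha\eta^\nu)$.

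If $\nu=0$, put $\ell=\log(1/R_n)$. Sum (4), with $p=\theta=\kappa$, over all $\eta=2^jK\rho_n\le R\ell^{-1/(2\kappa)}$ with $j\ge0$. The left side is at most $C\ell\,\mathbb E|z_n|^\kappa+o(R^\kappa)$. For fixed $t>0$, the summed integrand is bounded below on
$$\{t\rho\le|z_{J_n}|\le R\ell^{-1/(2\kappa)}\}.$$
For small $t$ this event has probability at least $1/2$, by Lemma 3 and Markov's inequality. The claim follows.

Next apply (4) with $p=\theta+\kappa\le2$ and $\eta=K\rho_n$. The integrand is at least $c|z|^\theta-C\rho^\theta$, and $\rho^\theta=o(R^\theta\chi)$. Therefore $\mathbb E|z_n|^{\theta+\kappa}\gtrsim R^{\theta+\kappa}\chi$.

The function $p\mapsto\mathbb E|z_n/R|^p/\chi$ is log-convex on $[\theta,2]$, an interval containing $2\delta$. It is bounded above at the endpoints and below at $\theta+\kappa$. If $\theta+\kappa<2$, it is thus bounded above and below throughout. Otherwise $\theta=\kappa=2\delta=1$, and both required bounds have already been proved. ∎

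### A.5 Proof of Theorem 1

**Step 1: a quadratic Lyapunov function.** Let $\mathcal V_0=|\hat x|^2+|\hat y|^2$ and $H=(f,eg)$, viewed as functions of $z$. Almost everywhere, $|\nabla\mathcal V_0|\lesssim|z|$ and
$$\nabla\mathcal V_0\cdot H\ge2\mu_f|\hat x|^2+2e\mu_g|\hat y|^2-Ce|\hat x|(|\hat x|+|\hat y|)\ge c|z|^2,$$
because the constant $e$ is small.

Let $m$ be a smooth probability density supported in the unit ball, and put $\mathcal V(z)=\int\mathcal V_0(z+t|z|v)m(v)\,dv$. Since $H$ is Lipschitz, a small fixed $t$ gives $\mathcal V\asymp|z|^2$ and $\nabla\mathcal V\cdot H\gtrsim|z|^2$. Changing variables and differentiating the kernel gives $|\nabla^j\mathcal V|\lesssim|z|^{2-j}$ for $j\le2$. Thus $\nabla\mathcal V$ is Lipschitz, and
$$\mathbb E_k\Delta\mathcal V\le-c\alpha|z|^2+C\alpha^2|z|^{2\delta}.\tag{A.5}$$
Young's inequality and (A.1) give $\mathbb E|z|^2\lesssim R^2$. For $\nu<0$, Lemma 4 and (A.4) now prove (5) and (i).

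**Step 2: the mean-square error for $\nu\ge0$.** Here $\kappa\le\theta\le1\le2\delta$. For $K\rho\le\eta\le R/2$, choose $F\asymp N^\theta$ of type $(\theta,\eta)$ with
$$F=r^\theta+\eta^\iota r^{\theta-\iota}\qquad\text{on }|z|\ge\eta.$$
We obtain it by scaling one fixed extension. On $|z|\ge\eta$, equation (2) and $z\cdot\nabla F\ge(\theta-\iota)F$ give
$$\mathcal LF\le-cN^{\theta-2}(\eta/N)^\iota,\qquad\nabla F^\top A\nabla F\ge cN^{2\theta-2}.\tag{A.6}$$

Let $\Gamma(t)=\int_0^t\exp(-Lu^{\kappa/\theta})\,du$ and $\Phi_0=R^\theta\Gamma(F/R^\theta)$. This function has type $(\theta,\eta)$ uniformly in $R$. With $\Gamma'$ evaluated at $F/R^\theta$,
$$\mathcal L\Phi_0=\Gamma'\Big[\mathcal LF-\frac{L\kappa}\theta\Big(\frac F{R^\theta}\Big)^{\kappa/\theta}\frac{\nabla F^\top A\nabla F}F\Big].$$
On $|z|\ge\eta$, the second term contributes at most $-cL\alpha\Gamma'N^\theta$ to (3). The drift contributes at most $C\alpha\Gamma'N^\theta$. Fix $L$ large enough that the former dominates.

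For $|z|\le R$, the factor $\Gamma'$ is bounded below, so (A.6) absorbs the remainder in (3) once $K$ is large. For $|z|>R$, that remainder is $O(\alpha R^\iota N^\theta)$. Hence
$$\mathbb E_k\Delta\Phi_0\le-c\alpha\Gamma'N^\theta+o(\alpha N^\theta)\qquad(|z|\ge\eta).$$
Since $2\delta\ge\theta$, (A.5) implies
$$R^{\theta-2}\mathbb E_k\Delta\mathcal V\le-c\alpha R^{\theta-2}|z|^2+C\alpha|z|^\theta\mathbf 1\{|z|\le CR\}.$$
Put $\Phi=\Phi_0+c_1R^{\theta-2}\mathcal V$ with $c_1>0$ small. Then $\Phi\asymp N^\theta+R^{\theta-2}|z|^2$. Adding the last two inequalities, and using (3) directly on $|z|\le\eta$, gives
$$
\mathbb E_k\Phi(z_{k+1})\le(1-c\alpha)\Phi(z_k)+C\alpha\eta^\theta+C\alpha^2\eta^\nu(|z_k|/\eta)^{2\delta}\mathbf 1\{|z_k|\le\eta\}.\tag{A.7}
$$
Also $|\eta\partial_\eta\Phi|+|R\partial_R\Phi|\lesssim\Phi$. Updating these parameters along powers of $k+k_0$ therefore costs a factor $1+O(1/k)$, which the contraction absorbs.

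If $\nu>0$, take $\eta=K\rho$. Then (A.1) gives $\mathbb E\Phi\lesssim\alpha\rho^\nu=R^{\theta+\nu}$.

If $\nu=0$, take $\eta=R^\tau$ and average (A.7) over $\tau\in[3/2,7/4]$. The last term averages to $O(\alpha^2/\log k)$, uniformly in $z_k$, and $\alpha\eta^\theta\le\alpha^{5/2}$. The averaged $\Phi$ thus has mean $O(R^\theta/\log k)$.

These are the upper bounds required in Lemma 4. That lemma, with $\eta_k=K\rho_k$ and the first part of Lemma 3, proves (5).

**Step 3: the tail in (iii).** Fix $n$. Put $T=\lfloor1/\alpha_n\rfloor$, $\eta=K\rho_n$ and $\mathcal B=\{|z|\le\eta\}$. Let $F$ be as in Step 2. Let $\tilde F\asymp N^\kappa$ have type $(\kappa,\eta)$ and equal $r^\kappa$ outside $\mathcal B$. Since $\kappa<\theta$, equations (2), (3) and (A.6) give, for $n-T\le k<n$ and $z_k\notin\mathcal B$,
$$\mathbb E_k\Delta F\le C\alpha_nF,\qquad\mathbb E_k\Delta\tilde F\le C\alpha_n\tilde F-c\rho_n^\kappa.\tag{A.8}$$

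For $n-T\le m\le m+j\le n$, let $E_{m,j}$ be the event that $z_m,\dots,z_{m+j}\notin\mathcal B$ and, if $m>n-T$, that $z_{m-1}\in\mathcal B$. Put $w_m=1$ for $m>n-T$, and $w_{n-T}=T$. Then
$$\mathbb E[F(z_{m+j});E_{m,j}]\lesssim w_m\rho^\theta.\tag{A.9}$$
For $j=0$ and $m>n-T$, this follows from Assumption 4(a). For $j=0$ and $m=n-T$, it follows from Step 2, since $R^{\theta+\nu}\asymp T\rho^\theta$. It extends to all $j$ by (A.8).

Define
$$\pi_j=\frac{\mathbb P(E_{m,j})}{w_m},\qquad u_j=\frac{\mathbb E[\tilde F(z_{m+j});E_{m,j}]}{(1+C\alpha_n)^jw_m\rho^\kappa}.$$
By (A.8), $u_{j+1}\le u_j-c\pi_j$. By Hölder's inequality and (A.9), $u_j\lesssim\pi_j^{\nu/\theta}$. Thus $u_{j+1}\le u_j-cu_j^{1+\kappa/\nu}$, which gives $u_j\lesssim j^{-\nu/\kappa}$. Since $\pi_j$ decreases, $j\pi_j\lesssim u_{\lceil j/2\rceil}$ for $j\ge2$. Hence $\pi_j\lesssim j^{-\theta/\kappa}$.

For $t>K$, the event $\{|z_n|>t\rho\}$ is covered by the events $E_{m,n-m}$. Combining the last estimate with Markov's inequality in (A.9), we obtain
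$$\mathbb P(|z_n|>t\rho)\lesssim\sum_{j\ge0}\min(t^{-\theta},j^{-\theta/\kappa})+T\min(t^{-\theta},T^{-\theta/\kappa})\lesssim t^{-\nu}.$$
Together with Lemma 3, this proves (6).

**Step 4: the limit in (iii).** By (6), $Z_k=z_k/\rho_k$ is tight in $\mathbb R^d\setminus\{0\}$. Let $\mathcal P$ be the kernel of (7). Since $\alpha\rho^\delta=\rho$, the conditional law of $Z_{k+1}$ approaches $\mathcal P(Z_k,\cdot)$ in total variation, uniformly for $Z_k$ in compact sets. For bounded continuous $\phi$ and fixed $m$, it follows that
$$\mathbb E\phi(Z_{k+m})-\mathbb E\mathcal P^m\phi(Z_k)\to0.\tag{A.10}$$
Any limit point $\pi$ of the Cesàro averages of the laws of $Z_k$ is therefore invariant.

The kernel has a strictly positive continuous density. By Doob's theorem, $\pi$ is unique and $\|\mathcal P^m(Z,\cdot)-\pi\|_{TV}\to0$ for every $Z\ne0$. This distance is continuous in $Z$ and decreasing in $m$, so the convergence is locally uniform by Dini's theorem. Letting $k\to\infty$ and then $m\to\infty$ in (A.10) proves the claim.

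**Step 5: part (ii).** Now $\theta=\kappa$. Put $\mathcal M=|z|^{2\delta}\mathcal L$. By (2), $\mathcal Mr^\theta=0$, while $\mathcal M(r^\theta\log r)$ is positive and homogeneous of degree zero. We claim that there are $u\in C^{2,\varepsilon}$ on the sphere and $c_0>0$ with
$$\mathcal M[r^\theta(\log r+u)]=c_0.$$
For $d=1$, choose $r=|z|/A(\operatorname{sign}z)$ and $u=0$. For $d\ge2$, the elliptic operator $u\mapsto\mathcal M(r^\theta u)$ has index zero. By the maximum principle, its kernel consists of the constants, and its range contains no nonzero constant. The Fredholm alternative gives $u$ and $c_0$. Evaluating at a minimum of $u$ shows $c_0>0$.

Fix $n$, and put $\ell=\log(1/R_n)$ and $v(z)=-\ell^{-1}\log r(z)$. For $\phi\in C_c^\infty(1,2)$, let
$$\Psi=r^\theta[-\ell\phi(v)+\phi'(v)u].$$
Differentiation gives $\mathcal M\Psi=c_0\phi'(v)+O(1/\ell)$. For some small $c>0$, the support of $\Psi$ lies in $R^{2-c}\le|z|\le R^{1+c}$. Hence $|\Psi|+|z||\nabla\Psi|=o(\alpha)$ uniformly, and $\Psi/\ell$ has type $(\theta,R^{2-c})$. Using (3) and $\mathbb E|z_k|^\theta\lesssim\alpha/\ell$, we get
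$$\mathbb E\Delta\Psi=\tfrac12\alpha_k^2\,[c_0\mathbb E\phi'(v(z_k))+o(1)]$$
uniformly over the last $T=\lfloor1/\alpha_n\rfloor$ steps. Divide by $\alpha_k^2$ and sum. Summation by parts bounds the left side by $C\alpha_n^{-2}\sup|\Psi|=o(T)$. Therefore $\mathbb E\phi'(v(z_{J_n}))\to0$.

It remains to exclude mass at the endpoints. From (4) with $p=\theta$,
$$\mathbb P(\eta\le|z_{J_n}|\le2\eta)\lesssim\ell^{-1}+(\eta/R)^\kappa\qquad(\eta\ge K\rho),$$
and $\mathbb P(t\rho\le|z_{J_n}|\le K\rho)\le C_t/\ell$. We also have $\mathbb P(|z_{J_n}|<t\rho)\lesssim t^\varepsilon$ and $\mathbb P(|z_{J_n}|>R\ell^{-1/(2\kappa)})\to0$. Summing over shells shows that $v(z_{J_n})$ is tight and that every limit law has a bounded density supported on $[1,2]$. The distributional derivative of this density vanishes on $(1,2)$, so the law is uniform. Since $r\asymp|z|$, part (ii) follows. ∎

### A.6 Proof of Theorem 2

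Put $Y^2=eR^2\chi$. We must prove $\mathbb E|\hat x|^2\asymp R^2\chi$ and $\mathbb E|\hat y|^2\asymp Y^2$. Since $a>1/2$, we have $\alpha=o(e)$. Also $e=o(\chi)$, and $\kappa\le1$ whenever $\nu\ge0$. It follows that
$$e^2R^2+R^4=o(Y^2).\tag{A.11}$$
When $\nu>0$, we have $\kappa+\nu=1$, $(Y/R)^{1+\kappa}=e$ and $\chi=(Y/R)^\nu$.

**Step 1: preliminary moments.** By the implicit function theorem, $\lambda$ has a Lipschitz derivative. Thus $\lambda(y_{k+1})-\lambda(y_k)$ has conditional $L^q$ norm $O(\beta(|z|+|z|^\delta))$ and conditional mean
$$O\big(\beta|z|+\min(\beta^2|z|^{2\delta},\beta|z|^\delta)\big)=O(\beta(|z|+R)).$$
For $q\ge2$, use $|u+v|^q\le|u|^q+q|u|^{q-2}u\cdot v+C(|u|^{q-2}|v|^2+|v|^q)$. Assumptions 2–3 and Young's inequality give, for any fixed $t>0$,
$$
\begin{aligned}
\mathbb E_k\Delta|\hat x|^q&\le\alpha(-c|\hat x|^q+t|\hat y|^q+C_tR^q),\\
\mathbb E_k\Delta|\hat y|^q&\le\beta(-c|\hat y|^q+C|\hat x|^q+CR^q).
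\end{aligned}
$$
Apply (A.1) to the mean of $Le_k|\hat x_k|^q+|\hat y_k|^q$, with $L$ large and then $t$ small, noting that $e_k$ decreases. This gives $\mathbb E|\hat y|^q\lesssim R^q$. The first inequality then yields
$$\mathbb E|z|^q\lesssim R^q.\tag{A.12}$$
We use only finitely many $q$, depending on $a$ and $\delta$, so one threshold on $\bar\beta$ suffices.

**Step 2: decoupling.** Evaluate all derivatives at the root. Put $B_1=\partial_xf$ and $B_2=\partial_yg+\partial_xg\,\lambda'$. Both have positive definite symmetric parts. Define
$$X=x-x^*-\lambda'\hat y,\qquad W=\hat y-eGX.$$
Then $|z|\asymp|X|+|W|$. Since $f=B_1X+O(|z|^2\wedge|z|)$, $g=GB_1X+B_2\hat y+O(|z|^2\wedge|z|)$ and $e_k-e_{k+1}=O(e\beta)$, we have
$$
\begin{aligned}
X_{k+1}&=X_k-\alpha(B_1X_k+h_k+\xi_k-e\lambda'\psi_k),\\
W_{k+1}&=W_k-\beta(B_2W_k+h_k'+\psi_k-G\xi_k+O(e)\zeta_k).
\end{aligned}\tag{A.13}
$$
Here $O(e)$ is a deterministic matrix. The errors $h,h'$ are determined by the history and satisfy $|h|+|h'|\lesssim|z|\,(e+(|z|\wedge1))$. By (A.11) and (A.12), the second moments of $h$, $h'$ and $\hat y-W$ are $o(Y^2)$. With $\sigma_k=\mathbb E|z_k|^{2\delta}$, it follows that
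$$\mathbb E|X_{k+1}|^2\le(1-c\alpha)\mathbb E|X_k|^2+C\alpha^2\sigma_k+o(\alpha Y^2),\tag{A.14}$$
$$\mathbb E|W_{k+1}|^2\le(1-c\beta)\mathbb E|W_k|^2+C\beta^2\sigma_k+o(\beta Y^2),\tag{A.15}$$
$$\mathbb E|W_{k+1}|^2\ge(1-C\beta)\mathbb E|W_k|^2+c\beta^2\sigma_k-o(\beta Y^2).\tag{A.16}$$
The last line uses the nondegeneracy in Assumption 5. Since $\sigma\lesssim R^{2\delta}$, we always have $\mathbb E|W|^2\lesssim eR^2$. This gives the required upper bounds when $\nu<0$.

**Step 3: upper bounds for $\nu\ge0$.** Now $X$ is scalar. For $\eta\ge\rho$, put $F(X)=(X^2+\eta^2)^{1/2}$ and $N=|X|+\eta$. By convexity, $F((1-\alpha B_1)X)\le(1-\alpha B_1)F(X)+\alpha B_1\eta$.

Expand $F$ about $(1-\alpha B_1)X$ in the noise increment $v$. The first-order remainder is bounded both by $v^2/\eta$ and by $C(v^2\eta^2/N^3+|v|\mathbf 1\{|v|>N/4\})$. Use the first bound when $|W|>N$. Otherwise $|z|\lesssim N$, and Assumption 4(a) with $q=2/(1-\delta)$ bounds the mean of the indicator term by $C\rho^2/N$. As $F$ is 1-Lipschitz, we obtain
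$$
\mathbb E_kF(X_{k+1})\le(1-\alpha B_1)F(X_k)+C\alpha(\eta+|h|)+C\alpha^2\Big(\frac{|X|^{2\delta}\eta^2}{N^3}+\frac{|W|^{2\delta}}\eta\Big)+\frac{C\rho^2}\eta.
$$
Decreasing $\eta$ with $k$ only decreases $F$. Let $\Theta_n=1+\max_{k\le n}\mathbb E|W_k|^2/Y_k^2$.

If $\nu>0$, take $\eta=Y$. We have $\alpha Y^\nu=R\chi\ge Y$ and $\rho^2/Y\le\rho=\alpha^2\rho^\nu$. So (A.1) gives
$$\mathbb E|X_k|\lesssim R\chi\,\Theta_k^\delta.\tag{A.17}$$
If $\nu=0$, then $\alpha=R$. Take $\eta=R_k\,e_k^{\,\tau}$ and average over $\tau\in[1/8,1/4]$. The average of $|X|\eta^2/N^3$ is $O(1/\log k)$. Using $\mathbb E|W|\lesssim R\,e_k^{1/2}$, the other source terms have mean $O(\alpha R\,e_k^{1/8})$. Thus (A.17) holds again.

For every $t>0$, we have $\alpha|X|^{2\delta}\le tX^2+C_tR|X|$. Also $(Y/R)^{2\delta}\lesssim\chi$. Therefore
$$\alpha\sigma_k\le Ct\,\mathbb EX_k^2+C_tR^2\chi\,\Theta_k^\delta.$$
For small $t$, (A.14) gives $\mathbb EX_k^2+\alpha\sigma_k\lesssim R^2\chi\,\Theta_k^\delta$. Then (A.15) gives $\Theta_n\lesssim\Theta_n^\delta$, so $\Theta_n$ is bounded. We conclude that
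$$\mathbb E|z|\lesssim R\chi,\qquad\mathbb E|z|^2\lesssim R^2\chi,\qquad\mathbb E|W|^2\lesssim Y^2.\tag{A.18}$$

**Step 4: the slow error stays at scale $Y$.** Let $\nu>0$. We prove that $\mathbb E|W_n|\gtrsim Y_n$.

Suppose instead that $\mathbb E|W_n|=o(Y_n)$ along a subsequence. Work on the window $n/2\le k\le n$, and let unindexed parameters take their values at $n$. Jensen's inequality in (A.13) gives $\mathbb E|W_{k+1}|\ge(1-C\beta)\mathbb E|W_k|-o(\beta Y)$. Hence $\mathbb E|W_k|=o(Y)$ throughout the window. Interpolating with (A.18), we have uniformly there
$$\mathbb E|W_k|^q=o(Y^q)\qquad(0<q<2).\tag{A.19}$$
We construct a function whose mean grows too quickly for (A.19) to hold.

Put $Q_k=W_k/e_k$ and $P_k=(X_k,Q_k)$. By (A.13), $\Delta P$ has conditional mean $O(\alpha|z|)$, and its $Q$-component has conditional mean $O(\alpha(|W|+|h'|))$. Its centered part has conditional $L^q$ norms $O(\alpha|z|^\delta)$ and covariance $\alpha_k^2s_k(\Sigma'+o(1))$. Here $s_k\Sigma'$ is the covariance of $(\xi_k,\psi_k-G\xi_k)$, so $\Sigma'$ is positive definite.

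We will choose $t$ small, then $K$ large, then $\tau$ small. Put $R_*=\tau R$, and define the following functions of $P=(X,Q)$:
$$
N^2=P^\top\Sigma'^{-1}P+(K\rho/e)^2,\qquad\eta=eN,\qquad M^2=X^2+\eta^2,\qquad\tilde N^2=|Q|^2+R_*^2.
$$
At $P_k$ we have $M\asymp|z_k|+K\rho$ and $K\rho\le\eta\le M\lesssim N$. Let
$$
\mathcal F(X,\eta)=M-\eta^\iota M^{1-\iota}+\frac{M^{1+\kappa}}{M^\kappa+R_*^\kappa},
$$
$$
\Psi_1=N^\kappa+tN^{\kappa-1}\mathcal F(X,eN),\qquad\Psi_2=\tilde N^{1+\kappa}/R_*,\qquad\Psi=\Psi_1+\Psi_2\ge0.
$$

*Second-order terms.* The function $u^{1+\kappa}/(1+u^\kappa)$ is increasing and convex. On $(0,1]$ its first two derivatives have orders $u^\kappa$ and $u^{\kappa-1}$. Thus (A.3) gives, with $\eta$ held fixed,
$$\partial_X^2\mathcal F\gtrsim M^{-1}(\eta/M)^\iota,\qquad\partial_X^2\mathcal F+R_*^{-1}\gtrsim M^{-1}(M/R_*)^\kappa.$$
Also $|\partial_X^i(\eta\partial_\eta)^j\mathcal F|\lesssim M^{1-i}$ for $i+j\le3$. The Hessian of $N^{\kappa-1}\mathcal F(X,eN)$ therefore consists of $N^{\kappa-1}\partial_X^2\mathcal F$ in its first entry, plus $O(N^{\kappa-2})$.

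Since $d\ge2$, we have $\operatorname{tr}(\Sigma'\nabla^2N^\kappa)\ge\kappa^2N^{\kappa-2}$. For small $t$, the covariance terms of $\Psi_1$ and $\Psi_2$ are thus at least
$$c\alpha^2|z|^{2\delta}\big(N^{\kappa-2}+N^{\kappa-1}\partial_X^2\mathcal F\big)\qquad\text{and}\qquad c\alpha^2|z|^{2\delta}\tilde N^{\kappa-1}/R_*.$$
Considering $N\le R_*$ and $N>R_*$ separately gives $N^{\kappa-2}+\tilde N^{\kappa-1}/R_*\gtrsim N^{\kappa-1}/R_*$. The sum of the covariance terms is therefore at least
$$c\alpha^2|z|^{2\delta}N^{\kappa-1}M^{-1}\big[(\eta/M)^\iota+(M/R_*)^\kappa\big],\tag{A.20}$$
with $c$ independent of $K$ and $\tau$.

*Remainders.* The second-order Taylor remainder of $\Psi_1$ is $O(N^{\kappa-1}|v|^3/M^2)$ for every increment $v$. For $|v|\le cM$, use the third derivatives. For larger $v$, use $|\Psi_1(P+v)-\Psi_1(P)|\lesssim N^{\kappa-1}|v|$.

The centered increment thus contributes a remainder of at most
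$$C\alpha^2|z|^{2\delta}N^{\kappa-1}M^{-1}(\rho/M)^{1-\delta}.$$
For large $K$, half the covariance term of $\Psi_1$ absorbs this. All contributions of the mean increment to $\mathbb E_k\Delta\Psi_1$ are $O(\alpha|z|N^{\kappa-1})$. Call this quantity the drift loss.

The remainder of $\Psi_2$ is $O(\tilde N^{\kappa-2}|v|^3/R_*)$. On the event $E=\{|z_k|\le R^\delta\}$, we have $\alpha|z|^\delta/R\le R^{(1-\delta)^2}\to0$. So on $E$ this remainder is negligible against the covariance term of $\Psi_2$. Off $E$, use convexity to bound $\mathbb E_k\Delta\Psi_2$ below by its first-order term.

*First-order terms.* The second term of (A.20) equals $c\tau^{-\kappa}\alpha|z|N^{\kappa-1}(|z|/M)^\nu$. For small $\tau$, it absorbs the drift loss on $E\cap\{|z|\ge\rho\}$. On $\{|z|<\rho\}$, the drift loss is $O(\alpha^3e^\nu)$, because $N\ge\rho/e$. Off $E$, it is $O(\alpha|z|^\kappa)$, and (A.12) with large $q$ makes its mean on that event $o(\alpha^2e^\nu)$.

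By (A.19) and $R=o(Y/e)$, we have $\mathbb E\tilde N^q=o((Y/e)^q)$ for $0<q<2$. By Cauchy–Schwarz, the first-order term of $\Psi_2$ has mean absolute value at most
$$\frac{C\alpha}R\,\mathbb E\big[(|W|+|h'|)\tilde N^\kappa\big]=o\Big(\frac{\alpha Y^{1+\kappa}}{Re^\kappa}\Big)=o(\alpha^2e^\nu).$$

*Contradiction.* Since $\iota\le\nu$ and $\eta=eN$, the first term of (A.20) is at least $c\alpha^2e^\nu(|z|/M)^{2\delta}$. By Lemma 3 and $\mathbb P(E)\to1$, its mean on $E$ is at least $c'\alpha^2e^\nu$. Hence $\mathbb E\Delta\Psi\gtrsim\alpha^2e^\nu$ throughout the window, and
$$\mathbb E\Psi(P_n)\gtrsim n\alpha^2e^\nu\asymp\alpha e^{-\kappa}.$$
On the other hand, $\Psi\lesssim|X|^\kappa+(\rho/e)^\kappa+\tilde N^{1+\kappa}/R$. By (A.12) and (A.19), its mean is $O(\alpha)+O(\alpha^2e^{-\kappa})+o(\alpha e^{-\kappa})=o(\alpha e^{-\kappa})$. This is a contradiction.

Therefore $\mathbb E|W_n|\gtrsim Y_n$. With (A.18) and the Paley–Zygmund inequality, we obtain $\mathbb P(|z_n|\ge cY_n)\ge c$.

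**Step 5: lower bounds.** All hypotheses of Lemma 4 now hold, with $\eta_k=Y_k$ when $\nu>0$. Thus $\mathbb E|z|^2\asymp R^2\chi$ and $\sigma\asymp R^{2\delta}\chi$. Since $\mathbb E|\hat y|^2\lesssim Y^2=o(R^2\chi)$, the first relation gives $\mathbb E|\hat x|^2\asymp R^2\chi$. The second gives $\beta\sigma\asymp Y^2$. Iterating (A.16) over $[n/2,n]$ yields $\mathbb E|W_n|^2\gtrsim Y_n^2$, and hence $\mathbb E|\hat y_n|^2\asymp Y_n^2$. ∎
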